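# Limits of the cumulant expansion for weakly coupled rotator networks: slow fluctuations under common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When randomly coupled rotators share a noise source, the input to each unit is non-Gaussian. Ranft & Lindner described this situation by a self-consistent theory with four cumulants, which might be refined by computing these cumulants exactly and by adding further ones. We prove limits on such refinements. We consider the infinite network of identical, sine-coupled rotators of unit frequency, with coupling strength $K\to0$, common white noise of intensity $K^2\ll D\ll1$ (separated by powers of $K$), and times up to order $K^{-2}$. In this regime the network noise has a slow component, whose correlation function we determine. Every cumulant beyond the second tends to zero, yet the cumulant series diverges on the slow time scale: its radius of convergence tends to $1/2$, and the theory evaluates it at $1$. With a fixed number $M$ of exact cumulants, the theory underestimates the zero-frequency power in windows of length of order $K^{-2}$ by an unbounded factor. Up to an explicit window factor, the maximum of this ratio over $D$ is asymptotically $1/(K\sqrt{M-1})$. Even if $M$ is adapted to $K$ and $D$, the maximal error in the rotator autocorrelation is asymptotically at least the full amplitude of its slow component.

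> A nearly Gaussian variable is usually well described by its first few cumulants, and one expects the description to improve as more are included. We show that this can fail in a simple model of a recurrent neural network. Weakly coupled identical rotators slowly rearrange their phase differences, and a weak noise that shifts all phases together hardly disturbs this motion. The resulting fluctuations are small, but they last so long that they dominate the spectrum at low frequencies. We calculate them, and we calculate how little of their power each cumulant recovers.

## I. Introduction

A large network with random connections generates its own noise, whose statistics must be found self-consistently [1]. For the rotator network of van Meegen & Lindner [2], this task reduces to one ordinary differential equation, because the input to a unit is Gaussian. Ranft & Lindner [3] showed that a common external noise destroys this property. They expanded the characteristic function of the integrated input in cumulants and obtained good agreement with simulations.

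Their theory makes two approximations. The series is cut off after the fourth cumulant, and the third and fourth cumulants are themselves approximated. The authors point out that both could be relaxed. They also find that common noise raises the power at low frequencies, in one example about twofold, and they leave the analytical explanation open. Later work on structured rotator networks [4] and on the disordered Kuramoto model [5–7] deals with Gaussian network noise. To our knowledge, neither question has been settled.

Some general facts about such expansions are known. A polynomial of degree above two is never the logarithm of a characteristic function [8], and a related obstruction holds for circular cumulants [9]. These results exclude exact truncations but do not bound their error. High cumulants are governed by the complex zeros of the generating function, see e.g. Ref. [10]. In counting statistics, singularities arise where two eigenvalues exchange dominance [11]. We will meet this mechanism in the rotator network and determine its effect on the self-consistent theory.

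We study identical rotators with sine coupling and purely common noise, as in the common-noise simulations of Ref. [3], for weak coupling and weak noise. Section II defines this regime and the theory with $M$ exact cumulants. In section III we calculate the slow component of the network noise. In section IV we show that the cumulant series diverges, find the asymptotic error in the low-frequency power for each fixed $M$, and prove a lower bound on the error that holds for all $M$. Section V discusses the scope of these results.

## II. Previous results: the cumulant expansion

With the intrinsic frequency set to one, the model is

$$\dot\theta_m=1+\xi_m+\eta_c,\qquad \xi_m=\sum_{n\ne m}K_{mn}\sin\theta_n,\qquad m=1,\dots,N. \tag{1}$$

The $K_{mn}$ are independent centered Gaussians of variance $K^2/N$. The integrated common noise $W_t=\int_0^t\eta_c\,dt'$ is a Brownian motion of variance $2Dt$. The initial phases are independent and uniform. Since $\xi_m$ does not depend on $\theta_m$, the flow preserves volume and the process is stationary. Self-couplings would not change the limit $N\to\infty$ (appendix A), which we always take first.

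Let $Y(\tau)=\int_0^\tau\xi_m\,dt$ and $\Lambda(\tau)=\langle Y(\tau)^2\rangle/2$. The integrated input $y=Y(\tau)+W_\tau$ has characteristic function $\chi_\tau(l)=\langle e^{ily}\rangle$ and cumulants $\kappa_k(\tau)$. With $\epsilon=K^2/2$, the autocorrelation functions of the pointer $x_m=e^{i\theta_m}$ and of the network noise obey [3]

$$C_x(\tau)=e^{i\tau}\chi_\tau(1),\qquad C_\xi=\ddot\Lambda=\epsilon\operatorname{Re}C_x,\qquad \kappa_2=2\Lambda+2D\tau . \tag{2}$$

These relations also follow from Lemma 1 below.

The *closure of order* $M\ge2$ is the equation

$$\ddot\Lambda_M=\epsilon\operatorname{Re}C_x^{(M)},\qquad C_x^{(M)}=e^{i\tau-D\tau-\Lambda_M+E_M},\qquad E_M(\tau)=\sum_{k=3}^M\frac{i^k\kappa_k(\tau)}{k!}, \tag{3}$$

with $\Lambda_M(0)=\dot\Lambda_M(0)=0$. We supply it with the exact cumulants $\kappa_3,\dots,\kappa_M$, so that truncation is its only error. The theory of Ref. [3] is the case $M=4$ with approximate cumulants. For $M=2$, Eq. (3) coincides with the equation of Ref. [3] for *private* noise of intensity $D$.

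The power spectrum measured in a window of length $t$ is

$$S(\nu;t)=\frac1t\Big\langle\Big|\int_0^t\xi_m(s)e^{i\nu s}ds\Big|^2\Big\rangle=2\int_0^t\Big(1-\frac st\Big)\cos(\nu s)\,C_\xi(s)\,ds . \tag{4}$$

In particular $S(0;t)=2\Lambda(t)/t$, for which the closure predicts $S_M(0;t)=2\Lambda_M(t)/t$.

We fix $0<\alpha<1/2$ and $T>0$ and consider the regime

$$\epsilon\to0,\qquad \epsilon^{1-\alpha}\le D\le\epsilon^{\alpha},\qquad 0\le\tau\le T/\gamma,\qquad\text{where }\gamma=\frac{\epsilon}{\sqrt2}=\frac{K^2}{\sqrt8}. \tag{5}$$

All estimates are uniform in $D$ and $\tau$. Constants may depend on $\alpha$, $T$ and other quantities declared fixed. We abbreviate

$$L=\ln(1/\epsilon),\qquad \delta=\epsilon^{\alpha/2},\qquad \rho=D\tau,\qquad G_\tau(l)=e^{\rho l^2}\chi_\tau(l).$$

Thus $E_M$ is the sum of the Taylor coefficients of $\ln G_\tau$ of orders $3$ to $M$. Both $D$ and $\epsilon/D$ are at most $\delta^2$. If $\rho\le AL$ with fixed $A$, then $\epsilon(1+\tau)\le\delta$ for small $\epsilon$.

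## III. Rotator network with weak coupling and common noise

### A. Derivation of the slow dynamics

For a given path of the common noise, the network noise is still Gaussian. We encode its covariance by a curve in the real Hilbert space $H=\ell^2$.

Let $Z(h)=\sum_jh_jZ_j$ with independent standard Gaussians $Z_j$, and let $\vartheta$ be an independent uniform angle. Choose a linear isometry $U$ from the real square-integrable functions of $(\vartheta,Z_1,Z_2,\dots)$ into $H$, and put $V(\phi,h)=\sqrt2\,U\sin(\vartheta+\phi+Z(h))$. Then

$$V(\phi,h)\cdot V(\phi',h')=\cos(\phi-\phi')\,e^{-|h-h'|^2/2}. \tag{6}$$

We can write $V=e^{i\phi}V_+(h)+e^{-i\phi}V_-(h)$. The fields $V_\pm$ are smooth and bounded, and so are all their derivatives, because the $L^2$ norm of $Z(h)^k$ is a constant times $|h|^k$. Define

$$\dot X_t=\sqrt\epsilon\,V(\phi_t,X_t),\qquad X_0=0,\qquad \phi_t=\phi_0+\Omega t+W_t, \tag{7}$$

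with an independent uniform angle $\phi_0$. We allow a general intrinsic frequency $\Omega$ and mark it by a subscript on averages. No subscript means $\Omega=1$.

**Lemma 1.** *Fix $K$, $\Omega$, $\tau$, $\phi_0$ and a continuous path $W$. As $N\to\infty$, $Y(\tau)$ converges in law, together with its second moment, to a centered Gaussian of variance $|X_\tau|^2$. Moreover $\langle\xi_m(0)\xi_m(\tau)\rangle\to\dot X_0\cdot\dot X_\tau$. These second moments are bounded uniformly in $N$ and $W$.*

Limits of this type are known for related path-driven networks [12]. Appendix A gives a proof by the conditioning method of Refs. [13,14]. Averaging over $W$ yields Eq. (2) and

$$\chi_\tau(l)=\big\langle e^{ilW_\tau-l^2|X_\tau|^2/2}\big\rangle,\qquad \Lambda(\tau)=\tfrac12\big\langle|X_\tau|^2\big\rangle . \tag{8}$$

Since $|X_\tau|\le\sqrt\epsilon\,\tau$, the function $\chi_\tau$ is entire. An imaginary part of $l=a+ib$ acts as a frequency shift: for a functional $F$ of the path $\phi$ up to time $\tau$, the Cameron–Martin formula gives

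$$e^{\rho l^2}\langle e^{ilW_\tau}F\rangle=e^{\rho a^2}\langle e^{iaW_\tau}F\rangle_{1-2Db}. \tag{9}$$

**Lemma 2.** *Let $0\le D\le\epsilon^\alpha$, $|\Omega-1|\le2D$ and $\gamma\tau\le T$. For small $\epsilon$, we have $|X_\tau|=\sqrt{2\ln\cosh\gamma\tau}+\delta\zeta$, where the random variable $\zeta$ satisfies $\Pr(|\zeta|>r)\le Ce^{-cr^2}$.*

*Proof.* The generator $\mathcal L=\Omega\partial_\phi+D\partial_\phi^2$ multiplies $e^{iq\phi}$ by $iq\Omega-Dq^2$. It can therefore be inverted on trigonometric polynomials without constant term. Let a prime denote the derivative in $h$. Define the correctors $\Pi_1,\Pi_2$ by

$$\mathcal L\Pi_1=V,\qquad \mathcal L\Pi_2=-\Pi_1'V-B,$$

where $B(h)$ is the average of $-\Pi_1'V$ over $\phi$. All these fields are bounded, with bounded derivatives. Also $B=B_0+O(D)$, where $B_0$ is the value for $\Omega=1$, $D=0$. Itô's formula gives

$$d\big(X-\sqrt\epsilon\,\Pi_1-\epsilon\Pi_2\big)=\big(\epsilon B-\epsilon^{3/2}\Pi_2'V\big)dt-\partial_\phi\big(\sqrt\epsilon\,\Pi_1+\epsilon\Pi_2\big)dW .$$

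Hence $X_t=\epsilon\int_0^tB_0(X_s)ds+\mathcal M_t+O(\delta)$ for $\gamma t\le T$, where the martingale $\mathcal M$ has quadratic variation at most $v=C\delta^2$. Let $\bar X$ be the integral curve of $B_0$ starting at $0$. Gronwall's inequality gives

$$|X_\tau-\bar X(\epsilon\tau)|\le C\big(\delta+\sup|\mathcal M|\big).$$

A continuous Hilbert-space martingale that starts at zero and has quadratic variation at most $v$ obeys $\Pr(\sup|\mathcal M|\ge r)\le2e^{-r^2/2v}$ (cf. Ref. [15]). Indeed, $\cosh(k|\mathcal M_t|)e^{-k^2[\mathcal M]_t/2}$ is a supermartingale for every $k$.

It remains to find $|\bar X|$. The curve $\bar X$ contains no parameter, so we may set $D=0$ and $\Omega=1$. By Lemma 1, $|X_\tau|$ then does not depend on $\phi_0$, and Eq. (2) becomes $\ddot\Lambda=\epsilon e^{-\Lambda}\cos\tau$. With $p=\dot\Lambda/\epsilon-e^{-\Lambda}\sin\tau$, this reads

$$\dot\Lambda=\epsilon\,(p+e^{-\Lambda}\sin\tau),\qquad \dot p=\epsilon\,e^{-\Lambda}\sin\tau\,(p+e^{-\Lambda}\sin\tau).$$

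By the periodic averaging theorem [16], replacing the right-hand sides by their averages over $\tau$ changes the solution by $O(\epsilon)$ on times of order $1/\epsilon$. The averaged system $\dot\Lambda=\epsilon p$, $\dot p=\epsilon e^{-2\Lambda}/2$ with zero initial data is solved by $\Lambda=\ln\cosh\gamma\tau$. Letting $\epsilon\to0$ gives $|\bar X(s)|^2=2\ln\cosh(s/\sqrt2)$. ∎

The noise-free equation in the last step, and the analysis of its limit cases, go back to Ref. [2]. From Lemma 2 and Eq. (9) we obtain, for fixed $k$ and real $|b|\le1$,

$$\big\langle e^{k|X_\tau|^2}\big\rangle_\Omega=O(1),\qquad \Lambda(\tau)=\ln\cosh\gamma\tau+O(\delta),\qquad G_\tau(ib)=(\cosh\gamma\tau)^{b^2}+o(1). \tag{10}$$

### B. Calculation of the characteristic function

We next expand in harmonics of the common rotation.

**Lemma 3.** *Assume regime (5).*

*(a) For fixed $n$ and $t_0,s\ge0$ with $\gamma(t_0+s)\le T$,*

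$$\Lambda(t_0+s)=\sum_q\tilde P_q(\epsilon s)\,e^{(iq-Dq^2)s}+O\big(\epsilon^n(1+s)^n\big).$$

*(b) For fixed $A$, $\rho\le AL$ and $|l|\le1$,*

$$G_\tau(l)=\sum_q\epsilon^{|q|}P_q(\epsilon\tau,l)\,e^{iq\tau-\rho(q^2+2ql)}+O(\epsilon^9). \tag{11}$$

*The sums run over a bounded set of integers. The $\tilde P_q$, which depend on $t_0$, and the $P_q(\cdot,l)$ are polynomials with bounded degrees and coefficients. The coefficients of $P_q$ are analytic in $l$, and*

$$P_0(0,l)=1+O(\epsilon),\qquad P_{\pm1}(0,l)=l^2/2+O(\delta).$$

*Proof.* Consider smooth functions $F$ on $H$ such that $F$ and each of its derivatives is $O(e^{|h|^2})$. The operators $\mathcal A_\pm F=F'V_\pm$ preserve this class. For $|l|\le1$ put

$$u_{q,F}(t)=e^{Dl^2t}\big\langle e^{ilW_t+iq\phi_t}F(X_t)\big\rangle .$$

Eqs. (9) and (10) give

$$|u_{q,F}(t)|\le Ce^{Da^2t}\qquad(\gamma t\le T), \tag{12}$$

and Itô's formula gives

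$$\dot u_{q,F}=\lambda_qu_{q,F}+\sqrt\epsilon\,\big(u_{q+1,\mathcal A_+F}+u_{q-1,\mathcal A_-F}\big),\qquad \lambda_q=iq-D(q^2+2ql).$$

Let $e_q(s)=e^{\lambda_qs}$ and let $*$ denote convolution on $[0,s]$. Applying variation of constants $2n$ times, we find

$$\begin{aligned}u_{0,F}(t_0+s)={}&\sum_{k<2n}\epsilon^{k/2}\sum_{\mathbf q}(e_{q_0}*\dots*e_{q_k})(s)\,u_{q_k,F_{\mathbf q}}(t_0)\\&+\epsilon^n\sum_{\mathbf q}\big(e_{q_0}*\dots*e_{q_{2n-1}}*u_{q_{2n},F_{\mathbf q}}(t_0+\cdot)\big)(s).\end{aligned}$$

Here $\mathbf q$ runs over walks from $q_0=0$ with $k$, respectively $2n$, steps $\pm1$. The function $F_{\mathbf q}$ results from applying the corresponding operators $\mathcal A_\pm$ to $F$.

A convolution of the $e_{q_j}$ equals the sum of the residues of $e^{zs}/\prod_j(z-\lambda_{q_j})$. The imaginary parts of distinct $\lambda_q$ differ by at least $1/2$. The residue at $\lambda_q$ is therefore $e^{\lambda_qs}$ times a polynomial in $s$ with bounded coefficients, whose degree is less than the number of visits to $q$.

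Among $q_0,\dots,q_{2n-1}$ no site occurs more than $n$ times, and $\operatorname{Re}\lambda_q\le Da^2$. By Eq. (12), the second line is thus $O(\epsilon^n(1+s)^ne^{Da^2(t_0+s)})$. In the first line the degree is at most $k/2$, so the polynomials have bounded coefficients in the variable $\epsilon s$. Taking $l=0$ and $F=|h|^2/2$ proves (a).

For (b), take $t_0=0$ and $F=e^{-l^2|h|^2/2}$. The remainder is $O(\delta^n\epsilon^{-A})=O(\epsilon^9)$ for large $n$. Because $\phi_0$ is uniform, only closed walks contribute to the first line. A closed walk of $2j$ steps that reaches $q$ visits it at most $j-|q|+1$ times. This gives the factor $\epsilon^{|q|}$.

Up to $O(\epsilon)$, the value $P_0(0,l)$ comes from the walk without steps, and $P_{\pm1}(0,l)$ comes from the walk $(0,\pm1,0)$. By Eq. (6), $\mathcal A_\mp\mathcal A_\pm F(0)=-l^2\,V_+(0)\cdot V_-(0)=-l^2/2$. The residue supplies the factor $\lambda_{\pm1}^{-2}=-1+O(D)$. ∎

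For $|l|\le1$, the terms with $|q|\ge2$ in Eq. (11) are $O(\epsilon^2)$. Hence, for $\rho\le AL$,

$$G_\tau(l)=1+O(\delta)+\sum_\pm\frac\epsilon2\big(l^2+O(\delta)\big)\,e^{\mp i\tau+\rho(\pm2l-1)}. \tag{13}$$

At $l=1$, one of the small terms grows like $e^{\rho}$ and cancels the damping by the common noise:

$$C_x(\tau)=\frac\epsilon2\big(1+O(\delta)\big)+O(e^{-\rho})\qquad(\rho\le AL). \tag{14}$$

### C. Common noise leaves a slow component in the network noise

The plateau in Eq. (14) decays only on the time scale $1/\gamma$, which is much longer than $1/D$.

**Theorem 1.** *In regime (5), $\Lambda(\tau)=\ln\cosh\gamma\tau+o(1)$. For $2L/D\le\tau\le T/\gamma$,*

$$C_\xi(\tau)=\big(1+o(1)\big)\frac{\gamma^2}{\cosh^2\gamma\tau}. \tag{15}$$

*Proof.* The first claim is contained in Eq. (10). For $2L\le\rho\le10L$, the second follows from Eq. (14), since $\gamma^2=\epsilon^2/2$.

For $\rho\ge10L$, put $s_0=10L/D$, $t_0=\tau-s_0$ and $\eta=\delta^{1/3}$. Apply Lemma 3(a) with large $n$ and with $T+1$ in place of $T$. The terms with $q\neq0$ are $O(e^{-Ds})$, so with $P=\operatorname{Re}\tilde P_0$,

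$$\Lambda(t_0+s)=P(\epsilon s)+O(\epsilon^9)\qquad(s_0\le s\le3\eta/\epsilon).$$

The function $f(v)=P(v)-\ln\cosh(\gamma t_0+v/\sqrt2)$ has a bounded third derivative on $[0,3\eta]$. By Eq. (10), it is $O(\delta)$ at $v=\eta,2\eta,3\eta$. Taking a second difference gives $f''=O(\delta/\eta^2+\eta)=O(\eta)$ on this interval.

Itô's formula applied to Eq. (8) shows that $\dot C_x$ is bounded, and hence so is the third derivative of $\Lambda$. A second forward difference with step $\epsilon^3$ therefore yields

$$\ddot\Lambda(\tau)=\epsilon^2P''(\epsilon s_0)+O(\epsilon^3)=\frac{\gamma^2}{\cosh^{2}\gamma\tau}+O(\epsilon^2\eta).\qquad∎$$

For the power at zero frequency, Theorem 1 gives

$$S(0;T/\gamma)=\big(1+o(1)\big)\,\frac{K^2}{\sqrt2}\,\frac{\ln\cosh T}{T}. \tag{16}$$

Two integrations by parts express Eq. (4) through $\Lambda$ alone. If we fix $\nu/\gamma$, let $K\to0$ and then $T\to\infty$, we thus obtain a central peak of the shape

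$$S(\nu)\simeq\frac{\pi\nu}{\sinh(\pi\nu/2\gamma)} .$$

The peak does not depend on $D$. Intuitively, the first-order effect of the coupling averages out over a rotation. What remains is an interaction through phase differences, and the common noise does not act on these.

## IV. Cumulant expansion of the integrated input

### A. Bounds on the characteristic function

Eq. (11) covers only $\rho=O(L)$. To reach the slow time scale we use a bound that holds at any coupling strength.

**Lemma 4.** *For all $K,D,\tau\ge0$ and all real $\Omega,a,\mu$,*

$$\big|\big\langle e^{iaW_\tau-\mu^2|X_\tau|^2/2}\big\rangle_\Omega\big|\le e^{-\rho\,\operatorname{dist}(a,\mathbb Z)^2}.$$

*Proof.* Fix $N$ and the coupling matrix. Let $v(t,\theta)$ be the noise average of $\exp(iaW_t+i\mu\int_0^t\xi_1\,ds)$ for the initial phases $\theta$. With $\partial=\sum_m\partial_{\theta_m}$, this smooth function on the torus satisfies

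$$\partial_tv=D(\partial+ia)^2v+\Omega\,\partial v+\sum_m\xi_m\partial_{\theta_m}v+i\mu\xi_1v,\qquad v(0,\cdot)=1 .$$

Since $\partial_{\theta_m}\xi_m=0$, the last three operators are antisymmetric in $L^2$ of the uniform measure. The first is diagonal in the Fourier basis, with eigenvalues $-D(q+a)^2$, $q\in\mathbb Z$. Thus $\|v(\tau)\|_2\le e^{-\rho\operatorname{dist}(a,\mathbb Z)^2}$. Average over $\theta$ and the couplings, and apply Lemma 1. ∎

We extend this bound to complex arguments by an elementary version of the cross theorem for separately analytic functions [17].

**Lemma 5.** *Fix $r<1/2$ and $j\in\{0,1\}$. In regime (5), $e^{\rho(l-j)^2}\chi_\tau(l)=O(1)$ for $|l-j|\le r$.*

*Proof.* Consider the entire function of two variables

$$\Xi(z,\mu)=e^{\rho z^2}\big\langle e^{i(j+z)W_\tau-\mu^2|X_\tau|^2/2}\big\rangle .$$

For $z=a+ib$, Eq. (9) shows that $|\Xi|=e^{\rho a^2}|\langle e^{i(j+a)W_\tau-\mu^2|X_\tau|^2/2}\rangle_{1-2Db}|$. Let $|z|\le1/2$. If $\mu$ is real, then $|\Xi|\le1$ by Lemma 4. If $a=0$ and $\mu$ is complex and bounded, then $\Xi=O(1)$ by Eq. (10).

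Now let $|z_0|\le r$ with $\operatorname{Re}z_0\ge0$. On the half disc $|z|\le1/2$, $\operatorname{Re}z\ge0$, the map $w(z)=i(1-2z)/(1+2z)$ satisfies $|w|\le1$. It is real on the arc, and $\operatorname{Im}w(z_0)\ge(1-4r^2)/4$. Hence there are real $c_1,c_2$, bounded in terms of $r$, with $c_1w(z_0)+c_2=j+z_0$.

The function $\Xi(z,c_1w(z)+c_2)$ is bounded on the arc by the first estimate and on the diameter by the second. The maximum principle bounds its value at $z_0$, which is $e^{\rho z_0^2}\chi_\tau(j+z_0)$. For $\operatorname{Re}z_0<0$, use $w(-z)$ on the other half disc. ∎

### B. Effects of truncating the expansion

#### 1. The higher cumulants vanish, but their series diverges

Let $R(\tau)$ be the radius of convergence of $\sum_k(il)^k\kappa_k(\tau)/k!$. It equals the distance from the origin to the nearest zero of $\chi_\tau$.

**Theorem 2.** *In regime (5), $\kappa_k(\tau)=o(1)$ for every fixed $k\ge3$. For $2L/D\le\tau\le T/\gamma$,*

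$$R(\tau)=\frac12+\frac{L}{2D\tau}+o(1). \tag{17}$$

*In particular, at these times the series diverges at $l=1$ once $K$ is small enough.*

*Proof.* By Lemma 5, the functions $G_\tau(l)(\cosh\gamma\tau)^{l^2}$ are locally bounded in $|l|<1/2$. By Eq. (10), they tend to $1$ on the imaginary axis. Vitali's theorem, applied along any sequence of parameters, gives locally uniform convergence to $1$ in this disc. This proves the first claim, and also $R\ge1/2-o(1)$.

It suffices to prove Eq. (17) along sequences on which $\rho/L$ either stays bounded or tends to infinity.

In the first case put $r_0=1/2+L/2\rho\le3/4$. By Eq. (13), $G_\tau\to1$ on $|l|\le r_0-c$ for every fixed $c>0$. Let $\tau'\in[0,2\pi)$ equal $\tau$ modulo $2\pi$. For $l=r_0+(z+i\tau')/2\rho$ with bounded $z$, the same equation gives $G_\tau(l)=1+r_0^2e^z/2+o(1)$. By Rouché's theorem there is a zero at $l=r_0+O(1/\rho)$.

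In the second case, suppose that $R\ge r$ along a subsequence, for some $r\in(1/2,1)$. Then $f=\rho^{-1}\ln G_\tau$ is analytic in $|l|<r$, with $f(0)=0$ and, by Eq. (12), $\operatorname{Re}f\le1+o(1)$. The Borel–Carathéodory inequality shows that $f$ is locally bounded. Since $f\to0$ near the origin, $f\to0$ locally uniformly in $|l|<r$.

Choose a small closed disc that lies both in $|l|<r$ and in $|l-1|<r'$, for some $r'<1/2$. On this disc $\operatorname{Re}l>1/2$, so

$$\big|e^{\rho(l-1)^2}\chi_\tau(l)\big|=e^{\rho(1-2\operatorname{Re}l+o(1))}\le e^{-c\rho}.$$

By Lemma 5, the left side is bounded on all of $|l-1|\le r'$. The two-constants theorem then gives $|\chi_\tau(1)|\le Ce^{-c'\rho}$ with $c'>0$. But Theorem 1 implies $|\chi_\tau(1)|\ge C_\xi(\tau)/\epsilon\ge c''e^{-L}$. This contradicts $\rho/L\to\infty$. ∎

Small higher cumulants therefore do not guarantee that the expansion is reliable. The series describes the contribution to $\chi_\tau$ that decays like $e^{-\rho l^2}$. The slow component belongs to a second contribution, which decays like $e^{-\rho(l-1)^2}$, and zeros appear where the two balance.

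#### 2. Each cumulant restores the same small amount of low-frequency power

The first terms of a divergent series may still be useful. Here their effect can be calculated.

**Theorem 3.** *Fix $M\ge2$. In regime (5), the solution of Eq. (3) exists up to time $T/\gamma$ for small $K$, and*

$$S_M(0;T/\gamma)=\big(1+o(1)\big)\Big[K^2D+(M-1)\frac{K^4}{8D}\Big]. \tag{18}$$

*Consequently $S/S_M\to\infty$ throughout the regime, and over the range of $D$ in Eq. (5),*

$$\max_D\frac{S(0;T/\gamma)}{S_M(0;T/\gamma)}=\big(1+o(1)\big)\,\frac{\ln\cosh T}{T}\,\frac1{K\sqrt{M-1}}. \tag{19}$$

*Proof.* First let $\tau\le\tau_1=4L/D$. For $|l|\le1/4$, Eq. (11) gives

$$\ln G_\tau(l)=\ln P_0(\epsilon\tau,l)+\frac{\epsilon l^2}2\sum_\pm e^{\mp i\tau+\rho(\pm2l-1)}+O(\epsilon\delta).$$

With $Q(z)=\sum_{j=0}^{M-2}z^j/j!$, Cauchy's estimates yield

$$E_M=\sigma(\tau)+\frac\epsilon2e^{-\rho}\sum_\pm e^{\mp i\tau}\big[Q(\pm2\rho)-1\big]+O(\epsilon\delta). \tag{20}$$

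The part $\sigma$ comes from $\ln P_0$. It obeys $\sigma(0)=O(\epsilon)$, $\dot\sigma=O(\epsilon)$ and $\ddot\sigma=O(\epsilon^2)$.

Put $\lambda=i-D$, $\Gamma=e^{\sigma-\Lambda_M}$, $\beta=D+\epsilon/D$ and

$$p=\dot\Lambda_M/\epsilon-\operatorname{Re}\big[e^{\lambda\tau}\Gamma/\lambda\big]. \tag{21}$$

Then $p(0)=D+O(D^3+\epsilon)=D+O(\delta\beta)$, and Eq. (3) becomes

$$\dot p=\operatorname{Re}\Big\{e^{\lambda\tau}\Gamma\Big[e^{E_M-\sigma}-1+\frac{\dot\Lambda_M-\dot\sigma}{\lambda}\Big]\Big\}.$$

As long as $|p|,|\Lambda_M|\le1$, we have $\dot\Lambda_M=O(\epsilon)$ and $\dot p=O(\epsilon e^{-\rho})$. It follows that $\Lambda_M=O(\delta)$ and $p=O(\beta)$, so these estimates persist up to $\tau_1$. In particular,

$$\Gamma=1+O(\delta),\qquad \dot\Lambda_M=\epsilon e^{-\rho}\sin\tau+O(\epsilon\delta).$$

Inserting these relations and Eq. (20), we find

$$\dot p=\frac\epsilon2e^{-2\rho}Q(2\rho)+\frac\epsilon2e^{-2\rho}\big[Q(-2\rho)-2\big]\cos2\tau+e^{-\rho}\operatorname{Re}\big[i\dot\sigma(0)e^{i\tau}\big]+O(\epsilon\delta e^{-\rho}).$$

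After an integration by parts, the two oscillating terms contribute $O(\epsilon)$ to $p$. The error term contributes $O(\epsilon\delta/D)$. In the first term, each of the $M-1$ monomials of $Q$ has the same integral,

$$\int_0^\infty e^{-2\rho}\frac{(2\rho)^j}{j!}\,d\tau=\frac1{2D},$$

and the part beyond $\tau_1$ is negligible. Hence

$$p(\tau_1)=D+\frac{(M-1)\epsilon}{4D}+O(\delta\beta).$$

Eq. (21) gives $\dot\Lambda_M(\tau_1)=\epsilon p(\tau_1)+O(\epsilon^5)$. Integrating Eq. (21) gives $\Lambda_M(\tau_1)=O(\delta\beta+\epsilon+\epsilon\delta/D)=O(\delta\beta)$.

For $\tau_1\le\tau\le T/\gamma$, Theorem 2 shows that $E_M=o(1)$. As long as $\dot\Lambda_M\ge0$, we therefore have $|\ddot\Lambda_M|\le2\epsilon e^{-\rho}$. The slope changes by at most $2\epsilon^5/D=o(\epsilon\beta)$, so it stays positive. Thus $S_M(0;T/\gamma)=(1+o(1))\,2\epsilon p(\tau_1)$, which is Eq. (18).

The bracket in Eq. (18) is $o(K^2)$ throughout the regime. Its minimum, $K^3\sqrt{(M-1)/2}$, is attained at $D=K\sqrt{(M-1)/8}$. Comparison with Eq. (16) completes the proof. ∎

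Passing from four exact cumulants to five thus reduces the worst-case ratio only by the factor $\sqrt3/2$.

The case $M=2$ explains the low-frequency effect of Ref. [3] in our regime. Compared with the theory for private noise of the same intensity, common noise raises the zero-frequency power by a factor that reaches $1/K$ in long windows. For $K=0.5$ and $D=0.1$, Eqs. (16) and (18) give about $1.7$, close to the observed value. This comparison is only indicative, since those parameters are not asymptotically small.

#### 3. No truncation order resolves the slow component

Eq. (18) might suggest that an order $M\sim D/K^2$ would suffice. However, the closure becomes unphysical already at an order logarithmic in $1/K$. Let $\tau_*=16L/D$. Appendix B proves the following.

**Lemma 6.** *In regime (5) and for small $\epsilon$, for every $M\ge5L$ there is a time $\tau\le\tau_*$ with $\operatorname{Re}E_M(\tau)\ge(5/4)^M$.*

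Recall that $|C_x|\le1$, and that the slow component of $C_x$ has amplitude $K^2/4$ by Eq. (14).

**Theorem 4.** *In regime (5) and for small $K$, every closure of order $M\ge5L$ predicts $|C_x^{(M)}(\tau)|>2$ at some $\tau\le\tau_*$. Moreover,*

$$\inf_{M\ge2}\ \sup_{\tau\le\tau_*}\big|C_x^{(M)}(\tau)-C_x(\tau)\big|\ge\big(1-o(1)\big)\frac{K^2}4 , \tag{22}$$

*where the supremum runs over the times at which the solution of Eq. (3) exists.*

*Proof.* The solution can be continued as long as $C_x^{(M)}$ stays bounded.

Let $M\ge5L$ and suppose that $|C_x^{(M)}|\le2$ up to $\tau_*$. Then $|\Lambda_M|\le\epsilon\tau_*^2\le1/\epsilon$. Since $(5/4)^M\ge\epsilon^{-1.1}$, Lemma 6 provides a time at which $\ln|C_x^{(M)}|\ge\epsilon^{-1.1}-\epsilon^{-1}-16L$. This is a contradiction. For these orders the error in Eq. (22) therefore exceeds $1$.

Now let $M<5L$. At $\tau_*$, Eq. (11) gives $\ln G_{\tau_*}=\ln P_0+O(\epsilon^9)$ on $|l|\le1/4$, while $\ln P_0=O(\delta)$ on $|l|\le1$. By Cauchy's estimates,

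$$E_M(\tau_*)=O(M\delta+4^M\epsilon^9)=o(1).$$

We may assume that the supremum in Eq. (22) is at most $\epsilon$. Then $|\Lambda_M-\Lambda|\le\epsilon^2\tau_*^2/2$, so $\Lambda_M(\tau_*)=o(1)$. Hence $C_x^{(M)}(\tau_*)=O(\epsilon^{16})$, whereas $C_x(\tau_*)=(1+o(1))K^2/4$. ∎

Theorems 3 and 4 concern exact cumulants. The closed system of Ref. [3], with its approximate cumulants, also misses the slow component, at least for $D\gg KL$. Its three right-hand sides are $O(\epsilon+\epsilon^2\tau^2)$ as long as its unknowns $\Lambda,\kappa_3,\kappa_4$ are bounded by one. Since $\epsilon\tau_*^2\to0$ in this range, they remain $o(1)$ up to $\tau_*$, and the predicted $C_x(\tau_*)$ is again $O(\epsilon^{16})$.

## V. Summary & outlook

We have asked how much the theory of Ranft & Lindner can gain from better and more numerous cumulants. For identical, sine-coupled rotators in regime (5), a slow component of the network noise sets the limit. It produces a central peak of height $K^2/\sqrt2$. At fixed order, each further cumulant recovers only $K^4/8D$ of this power, and orders of at least $5\ln(2/K^2)$ violate $|C_x|\le1$. No order approximates $C_x$ uniformly with an error asymptotically below the amplitude of its slow component.

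These results are compatible with the good agreement found in Ref. [3]. The spectra shown there have $D\approx\gamma$, so the slow component decays about as fast as the common noise dephases the rotators. The failure proved here occurs when the two time scales separate. In that situation, one can condition on the common noise, as in Eqs. (7) and (8), and average over it only at the end.

Our estimates cover windows of any fixed number of slow correlation times, and we have not taken $t\to\infty$ at fixed $K$. We have also not treated the shift of the main spectral peak reported in Ref. [3]. We expect the slow component to survive private noise or a spread of frequencies as long as these are small compared with $\gamma$. Describing this crossover, and treating coupling functions with several harmonics, are natural next steps.

## Appendix A: Detailed derivation of the large-network limit

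We prove Lemma 1. Write $\theta_m=\vartheta_m+\phi_t+Y_m$, where the $\vartheta_m=\theta_m(0)-\phi_0$ are independent and uniform. With the coupling matrix $\mathbf K$ and a componentwise sine,

$$\dot{\mathbf Y}=\mathbf K\sin(\boldsymbol\vartheta+\phi_t+\mathbf Y).$$

We use the scalar product $(u,v)_N=N^{-1}\sum_mu_mv_m$. The right-hand side is bounded by the operator norm $\|\mathbf K\|$, and it is Lipschitz in $\mathbf Y$ and $\phi_t$ with the same constant. All moments of $\|\mathbf K\|$ are bounded uniformly in $N$. This gives the asserted bounds and uniform integrability.

By Gronwall's inequality, we may add independent Gaussian diagonal entries of variance $K^2/N$, because the norm of this diagonal matrix tends to zero in probability. We may also replace both differential equations by Euler schemes, whose errors vanish with the step $\Delta$ uniformly in $N$:

$$\begin{aligned}\mathbf Y^{k+1}&=\mathbf Y^k+\Delta\,\mathbf Ks^k,& s^k&=\sin(\boldsymbol\vartheta+\phi_{k\Delta}+\mathbf Y^k),\\ X^{k+1}&=X^k+\Delta\,KU\hat s^k,& \hat s^k&=\sin(\vartheta+\phi_{k\Delta}+Z(X^k)).\end{aligned}$$

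Since the units are exchangeable, it suffices to prove the following claim for each $k$. The empirical distribution of the rows of $(\boldsymbol\vartheta,\mathbf Ks^0,\dots,\mathbf Ks^{k-1})$ converges in probability, together with its second moments, to the law of $(\vartheta,KZ(U\hat s^0),\dots,KZ(U\hat s^{k-1}))$.

For $k=0$ this is the law of large numbers. If the claim holds for $k$, then $(s^i,s^j)_N\to\langle\hat s^i\hat s^j\rangle$ for all $i,j\le k$.

Apply the Gram–Schmidt procedure to $s^0,\dots,s^k$. This gives orthonormal vectors $e^0,\dots,e^k$, where at a degenerate step we choose an orthogonal unit vector by a fixed rule. Each $e^j$ is determined by $\boldsymbol\vartheta$ and $\mathbf Ke^0,\dots,\mathbf Ke^{j-1}$. Given these, the restriction of $\mathbf K$ to the orthogonal complement of $e^0,\dots,e^{j-1}$ retains its original Gaussian law. Hence the vectors $\mathbf Ke^j/K$ are independent standard Gaussian vectors, independent of $\boldsymbol\vartheta$, and the law of large numbers applies to their rows.

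Finally, $\mathbf Ks^i=\sum_jc_{ij}\mathbf Ke^j$, where $|c_{ij}|\le1$ and $cc^{\mathsf T}$ is the Gram matrix of the $s^i$. The image of a standard Gaussian law under $c$ depends continuously on $c$, and only through $cc^{\mathsf T}$. This proves the claim for $k+1$. ∎

## Appendix B: Detailed calculation of the high-order partial sums

We prove Lemma 6. In this appendix, $\rho\in[2L,8L]$ is a number to be chosen, and $\tau$ varies in $[\rho/D,\rho/D+4\pi]$, so that $D\tau=\rho+O(D)$. The function

$$g(l)=\frac\epsilon2\,l^2e^{\rho(2l-1)}$$

has nonnegative Taylor coefficients. Define $r_*>0$ by $g(r_*)=1$. Then $2\rho r_*=\rho+L+O(1)$, so $1/2<r_*\le3/4+o(1)$. For $|l|\le r_*+2/\rho$, Eq. (13) gives

$$G_\tau(l)=1+e^{-i\tau}g(l)+e^{i\tau}g(-l)+O(\delta). \tag{B1}$$

Let $M'$ be the largest even integer not exceeding $M$, and let $[l^k]f$ denote the $k$th Taylor coefficient of $f$.

### 1. Orders $5L\le M\le L^3$

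Put $n=\lfloor M'/4L\rfloor\ge1$, so that $4L\le M'/n<8L$. Define $r<r_*$ by $g(r)=e^{-1/n}$. The quantity $2\rho r=\rho+L+O(1)$ is continuous in $\rho$. We can therefore choose $\rho\in[2L,8L]$ such that $2n\rho r$ equals $J=M'-2n$. By Stirling's formula,

$$[l^{M'}]g^n=g(r)^n\,r^{-M'}\,\frac{e^{-J}J^J}{J!}\ge\frac{c\,r^{-M}}{\sqrt M}. \tag{B2}$$

On $|l|\le r$ we have $|g(\pm l)|\le1-1/2n$ and $g(l)g(-l)=O(\epsilon^2)$. Eq. (B1) thus implies

$$\ln G_\tau(l)=\ln\big(1+e^{-i\tau}g(l)\big)+\ln\big(1+e^{i\tau}g(-l)\big)+O(n^2\delta).$$

We expand the two logarithms and apply Cauchy's estimates to the error:

$$\operatorname{Re}E_M=\sum_{j\ge1}a_j\cos j\tau+O(n^2\delta r^{-M}),\qquad a_j=\frac{2(-1)^{j+1}}j\sum_{\substack{4\le k\le M\\k\text{ even}}}[l^k]g^j .$$

The sum over $j$ is a trigonometric polynomial with mean zero. Averaging it with the nonnegative weights $1\pm\cos n\tau$ shows that its maximum is at least $|a_n|/2$. All terms of the inner sum are nonnegative, so Eq. (B2) gives

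$$\max_\tau\operatorname{Re}E_M\ge r^{-M}\Big(\frac{c}{n\sqrt M}-Cn^2\delta\Big).$$

Since $n\le M\le L^3$, the second term is negligible. Since $1/r\ge4/3-o(1)$, the result exceeds $(5/4)^M$ for small $\epsilon$.

### 2. Orders $M>L^3$

For these orders a single pair of zeros dominates. Take $\rho=2L$, so that $r_*=3/4+o(1)$. Let $\tau$ run through an interval on which $\tau\equiv\pi+\psi$ modulo $2\pi$, with $-1\le\psi\le1$.

With $z=2\rho(l-r_*)$, Eq. (B1) reads $G_\tau=1-e^{z-i\psi}+o(1)$ for $|z|\le3$. By Rouché's theorem, this disc contains exactly one zero $l_0$. It is simple, depends continuously on $\psi$, and lies at $z=i\psi+o(1)$.

Consider any zero $l=a+ib$ with $a\ge0$ and $|l|\le r_*+2/\rho$. Since $g(-l)=O(\epsilon)$, it satisfies $\ln|g(l)|=O(\delta)$, which gives

$$|l|-r_*+\rho^{-1}\ln(|l|/r_*)=|l|-a+O(\delta).$$

As $|l|\ge a$, this forces $|l|=r_*+o(1)$ and $a=r_*+o(1)$. Using $|l|-a=b^2/(|l|+a)$, we obtain

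$$|l|-r_*=\big(\tfrac23+o(1)\big)b^2+O(\delta).$$

In particular, $|l_0|\le r_*+1/2\rho^2$. Put $r_1=r_*+1/\rho^2$. A zero with $a\ge0$ and $|l|\le r_1$ has $|\operatorname{Im}z|\le\sqrt6+o(1)$ and $\operatorname{Re}z=o(1)$, so it equals $l_0$. By the symmetry $G_\tau(-\bar l)=\overline{G_\tau(l)}$, the only other zero in $|l|\le r_1$ is $-\bar l_0$.

The function

$$\tilde G(l)=\frac{G_\tau(l)}{(1-l/l_0)(1+l/\bar l_0)}$$

therefore has no zeros in $|l|\le r_1$. It equals $1$ at the origin and is $O(\rho^4)$ on the boundary. Carathéodory's inequality bounds the $k$th Taylor coefficient of $\ln\tilde G$ by $2r_1^{-k}\max\ln|\tilde G|=O(r_1^{-k}\ln L)$. The two linear factors contribute to $\operatorname{Re}E_M$ only at even orders, and we find

$$\begin{aligned}\operatorname{Re}E_M&=-2\operatorname{Re}\sum_{\substack{4\le k\le M\\k\text{ even}}}\frac{l_0^{-k}}k+O(r_1^{-M}\ln L)\\&=-\frac2{M'}\operatorname{Re}\Big[\big(\tfrac{16}7+o(1)\big)\,l_0^{-M'}\Big]+O(r_1^{-M}\ln L).\end{aligned}$$

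As $\psi$ varies, $\arg l_0$ sweeps an interval of length at least $1/\rho>2\pi/M'$. We can thus choose $\psi$ such that $l_0^{M'}$ is negative. The error term is negligible, because $(|l_0|/r_1)^M\le e^{-M/8L^2}\le e^{-M^{1/3}/8}$. Hence, for small $\epsilon$,

$$\operatorname{Re}E_M\ge|l_0|^{-M'}/M\ge(5/4)^M.\qquad∎$$
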